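# INTEGER EXPONENTS IN SYMMETRIC DUALITY FOR CONVEX–CONCAVE POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a polynomial that is convex in $x\in R^n$ and concave in $y\in R^m$ on a product of polyhedra, and suppose that both associated dual programs are feasible. If one of them has no solution, confining its variable to a box of side $R$ changes its value by an amount of exact order $R^{-1/\alpha}$. We show that $\alpha$ is always an integer, and we list all pairs of exponents that the two programs can have in given dimensions and degrees.

## 1. INTRODUCTION

Whinston [14] studies the following programs of Dantzig, Eisenberg and Cottle [4]:

$$
\begin{array}{ll}
\text{I.}\quad \text{Max. } K-x'\dfrac{\partial K}{\partial x}\qquad\qquad & \text{II.}\quad \text{Min. } K-y'\dfrac{\partial K}{\partial y}\\[2mm]
\text{s.t. } \dfrac{\partial K}{\partial x}\ge 0,\ x\ge0,\ y\ge 0 & \text{s.t. } \dfrac{\partial K}{\partial y}\le 0,\ x\ge0,\ y\ge 0.
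\end{array}\tag{1.1}
$$

He takes $K$ convex in $x$ and concave in $y$, and assumes that both constraint sets have interior points. His central step, Lemma 2.1 of [14], replaces the orthants by boxes and argues that the end points of the boxes do not matter.

Without interior points they can matter. For $K=y-xy^2$, program I is solved by $y=0$, program II has no solution, and the game on $[0,R]\times[0,1]$ has value $1/(4R)$ for $R\ge 1/2$. We ask at what rates the values of the truncated programs can approach their limit, and we answer the question under these conditions:

(i) $X\subset R^n$ and $Y\subset R^m$ are nonempty polyhedra, and $K$ is a real polynomial that is convex in $x$ and concave in $y$ on $X\times Y$.

(ii) $p,q\ge1$ are integers such that each monomial of $K$ involving both $x$ and $y$ has degree at most $p$ in $x$ and at most $q$ in $y$.

(iii) With $\varphi(x)=\sup_{y\in Y}K(x,y)$ and $\psi(y)=\inf_{x\in X}K(x,y)$, the convex sets $X_0=\{x\in X\mid\varphi(x)<\infty\}$ and $Y_0=\{y\in Y\mid\psi(y)>-\infty\}$ are nonempty.

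On the orthants, (iii) says that I and II are feasible, and II and I amount to minimizing $\varphi$ and maximizing $\psi$ (Section 4.1). Define an increasing sequence of finite sets of integers by

$$
\mathcal E_0(p,q)=\{0\},\qquad \mathcal E_{l+1}(p,q)=\{\,b(a\gamma+1)-1\mid \gamma\in\mathcal E_l(p,q),\ 1\le a\le p,\ 1\le b\le q\,\},\tag{1.2}
$$

where $a$ and $b$ are integers. We write $|\cdot|$ for the maximum norm, and $\asymp$ for equality up to positive constant factors depending on the problem.

**Theorem 1.1.** Assume (i)–(iii). Then $\inf\varphi=\sup\psi$ is a finite number $v$. There are integers $i,j\ge0$ with $i+j\le\min(n,m)$, and exponents $\alpha\in\mathcal E_i(p,q)$ and $\beta\in\mathcal E_j(q,p)$, such that as $R,S\to\infty$

$$
\min_{x\in X,\ |x|\le R}\varphi(x)-v\asymp R^{-1/\alpha},\qquad v-\max_{y\in Y,\ |y|\le S}\psi(y)\asymp S^{-1/\beta}.\tag{1.3}
$$

An exponent $0$ means that the corresponding difference is eventually zero. Conversely, every such pair $(\alpha,\beta)$ occurs for some $K$ satisfying (i)–(iii) on $R^n_+\times R^m_+$.

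In particular, a truncation error $o(1/R)$ forces the program to have a solution. The value $V(R,S)$ of the game on the two boxes lies between the maximum and the minimum in (1.3), so it is bounded in both directions by these rates.

The relation of (1.1) to the minimax theorem goes back to Stoer [11], and the quadratic case, in which both programs are solvable, to Cottle [3]. For ordinary convex polynomial programs, where $K$ is linear in $y$, Rockafellar [8] proved that there is no duality gap, and Belousov and Klatte [1] that the minimum is attained. Section 2 adapts their arguments with directions of recession. The equality of the values proved there is only a preliminary to (1.3).

The closest quantitative results are Hölder error bounds for convex inequality systems. Wang and Pang [13] treat quadratic systems and Borwein, Li and Yao [2] polynomial ones. The recent paper [15] obtains the tight worst-case exponent $d^{-n}$ for degree $d$. These results bound the distance to a feasible set. Theorem 1.1 allows kernels nonlinear in both variables and restricts the exact order of each individual problem. As far as we know, the integrality is new even for $K$ linear in $y$. It is akin to the integrality of orders of contact for smooth convex hypersurfaces, due to McNeal [6] and Schulz [9]. As in [9], we use the fact that a weighted leading part of a convex function is convex.

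We record two standard tools.

*Minimax theorem* [10]. For a continuous convex–concave function on a product of nonempty closed convex sets, one of them compact, $\inf\sup=\sup\inf$.

*Semialgebraic curves* [5], [12]. Sets defined from polynomial inequalities by quantifiers are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of small $\varepsilon>0$ is either eventually zero or asymptotic to $c\varepsilon^\mu$, with $c\ne0$ and $\mu$ rational. We call $\mu$ its *order*.

The second tool shows at once that the exponents are rational. To see why they are integers, take a curve of nearly optimal strategies and a curve of replies, and use coordinates $t$ and $u$ adapted to them. Convexity and concavity leave only two kinds of decisive monomials: gains $+t_r^au_s$ and losses $-t_{r'}u_s^b$. If $t_r$ has size $\varepsilon^{-\gamma}$, the gain reaches $\varepsilon$ when $u_s=\varepsilon^{a\gamma+1}$. The loss offsets it when $t_{r'}$ has size $\varepsilon^{-(b(a\gamma+1)-1)}$. This is the recursion (1.2).

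## 2. DIRECTIONS OF DESCENT AND THE COMMON VALUE

Let $f$ be a polynomial convex on a polyhedron $P$. A recession direction of $P$ along which $f$ is nonincreasing will be called a *descent direction* of $f$. We often use the fact that a polynomial vanishing on a convex set vanishes on its affine hull.

**Lemma 2.1.** If $f$ is bounded above on a ray in $P$ with direction $d$, there is a constant $c\ge0$ such that $f(x+td)=f(x)-ct$ for all $x\in\operatorname{aff}P$ and all real $t$.

*Proof.* By [7, Theorems 8.5 and 8.6], $f$ is nonincreasing on every ray in $P$ with direction $d$, and its asymptotic slope is the same on all of them. A polynomial in $t$ that is convex and bounded above for $t\ge0$ is affine. The identity extends from $P$ to $\operatorname{aff}P$. q.e.d.

Call a nonempty family of polynomials convex on $P$ *regular* if each member is constant along each descent direction common to the whole family. A single polynomial that is bounded below forms a regular family.

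**Lemma 2.2.** Let $\mathcal F$ be regular, let $E$ be the span of its common descent directions, and put $\tilde P=(P+E)\cap E^\perp$. Each $f\in\mathcal F$ is invariant under $E$ on $\operatorname{aff}P$ and convex on $P+E$. There is a finite $\mathcal F_0\subset\mathcal F$ such that $\{x\in\tilde P\mid f(x)\le\lambda\text{ for all } f\in\mathcal F_0\}$ is compact for every $\lambda$. In particular, a polynomial convex and bounded below on $P$ attains its infimum.

*Proof.* The common descent directions form a convex cone $\Gamma$, and $P+E=P-\Gamma$. Invariance follows from Lemma 2.1. Convexity follows because any two points of $P-\Gamma$ are carried into $P$ by a single translation from $\Gamma$.

A common descent direction $d$ on $\tilde P$ has the form $d_1+e$, with $d_1$ a recession direction of $P$ and $e\in E$. Then $d_1\in\Gamma$, so $d\in E\cap E^\perp=\{0\}$. By compactness of the unit sphere, some finite subfamily already has no nonzero common descent direction on $\tilde P$. Its common sublevel sets are closed, convex and contain no ray, so they are compact. q.e.d.

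**Lemma 2.3.** Assume (i). If $X_0$ or $Y_0$ is nonempty, then $\inf\varphi=\sup\psi$.

*Proof.* Always $\sup\psi\le\inf\varphi$. Suppose first that the family $\{-K(x,\cdot)\mid x\in X\}$ is regular, and let $\lambda<\inf\varphi$. For a finite $F\subset X$, the minimax theorem on $\operatorname{conv}F\times Y$ gives a $y$ with $K(x,y)\ge\lambda$ for all $x\in F$. By Lemma 2.2 and compactness, one $y$ serves for all $x\in X$. Hence $\sup\psi\ge\lambda$, and equality holds. The same is true with the players interchanged.

In general we may assume by symmetry that $X_0\neq\emptyset$, and we use induction on $\dim X$. If the family is not regular, Lemma 2.1 gives a recession direction $e$ of $Y$ with

$$K(x,y+se)=K(x,y)+s\,g(x),$$

where the polynomial $g$ is nonnegative and not identically zero on $X$. It is convex on $X$, being the limit of $K(x,y+se)/s$. Its zero set $Z\subset X$ is therefore convex and equals $X\cap\operatorname{aff}Z$. Thus $Z$ is a polyhedron with $X_0\subset Z$ and $\dim Z<\dim X$. By induction, $\inf\varphi=\sup_y\inf_{x\in Z}K(x,y)$.

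Fix a $y$ for which $\inf_ZK(\cdot,y)$ is finite. Let $d$ be a common descent direction of the functions $K(\cdot,y)+sg$, $s\ge0$. Along $d$ the function $g$ is affine, nonincreasing and nonnegative, hence constant. So $d$ is a recession direction of $Z$, and $K(\cdot,y)$ is also constant along $d$. This family is therefore regular. The first paragraph, applied on $X\times R_+$, gives

$$\inf_{x\in Z}K(x,y)=\sup_{s\ge0}\ \inf_{x\in X}\,[K(x,y)+sg(x)]=\sup_{s\ge0}\psi(y+se)\le\sup\psi .$$

q.e.d.

Now assume (iii), so that the common value $v$ is finite. Fix $\bar x$ and $\bar y$ in the relative interiors of $X_0$ and $Y_0$. Lemma 2.2, applied to the single function $-K(\bar x,\cdot)$, gives a subspace $E_Y$ and a polyhedron $\tilde Y$ of dimension $\dim Y-\dim E_Y$. Applied to $K(\cdot,\bar y)$, it gives $E_X$ and $\tilde X$.

**Lemma 2.4.** For each $x\in\operatorname{aff}X_0$, the function $K(x,\cdot)$ is invariant under $E_Y$ on $\operatorname{aff}Y$. The corresponding statement holds for $y\in \operatorname{aff}Y_0$ and $E_X$.

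*Proof.* Let $e$ be a descent direction of $-K(\bar x,\cdot)$, and let $x\in X_0$. Write $\bar x=\theta x+(1-\theta)x'$ with $x'\in X_0$ and $0<\theta<1$. For $y\in Y$ and $s\ge0$,

$$K(\bar x,y)-(1-\theta)\varphi(x')\le\theta K(x,y+se)\le\theta\varphi(x).$$

So the polynomial $s\mapsto K(x,y+se)$ is constant. The identity extends to the affine hulls. q.e.d.

## 3. THE EXPONENT THEOREMS

We begin with coordinates adapted to a curve.

**Lemma 3.1.** Let $z(\varepsilon)$ be a semialgebraic curve in a polyhedron $P$. For small $\varepsilon$ we can write

$$z(\varepsilon)=z_0+\sum_r t_r(\varepsilon)\,d_r ,$$

where the $d_r$ are linearly independent and the $t_r$ are positive semialgebraic functions whose orders $\mu_r$ are distinct and nonzero. There is an $\eta>0$ such that $z_0+\sum t_rd_r\in P$ whenever $t\ge0$ and $t_r\le\eta$ for all $r$ with $\mu_r>0$.

*Proof.* The curve $\hat z=(1,z)$ lies in the closed polyhedral cone over $P$. Intersect this cone with an orthant that contains $\hat z(\varepsilon)$ for small $\varepsilon$. We obtain a pointed cone $C$, defined by finitely many inequalities $\ell\ge0$.

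Let $e_1=\lim\hat z/|\hat z|$, and let $\tau_1$ be the minimum of $\ell(\hat z)/\ell(e_1)$ over those $\ell$ with $\ell(e_1)>0$. Then $\tau_1\sim|\hat z|$. The remainder $\hat z-\tau_1e_1$ lies in $C$ and is $o(\tau_1)$. For small $\varepsilon$ it is annihilated by one fixed $\ell$ with $\ell(e_1)>0$. Repeating the construction in $C\cap\ker\ell$, we obtain $\hat z=\sum\tau_re_r$, with independent $e_r=(\lambda_r,z_r)\in C$ and positive $\tau_r$ of strictly increasing orders.

Since $\lambda_r\ge0$ and $\sum\tau_r\lambda_r=1$, the first index $*$ with $\lambda_*>0$ has order $0$. Normalize $e_*=(1,z_0)$. For $r\ne *$ put $d_r=z_r-\lambda_rz_0$ and $t_r(\varepsilon)=\tau_r(\varepsilon)$. Both assertions follow from the identity

$$\Big(1,\ z_0+\sum t_rd_r\Big)=\Big(1-\sum t_r\lambda_r\Big)e_*+\sum t_re_r ,$$

because $\lambda_r=0$ when $\mu_r<0$. q.e.d.

By an *average* of $t(\varepsilon)$ we mean a fixed finite convex combination of curves $t(\theta\varepsilon)$ with $\theta\in[1,2]$. Its coordinates have the form $\varepsilon^{\mu_r}(\omega_r+o(1))$. The functions $1$ and $\theta^{\mu_r}$ are linearly independent on $[1,2]$. Consequently:

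$$\text{the vectors }\omega\text{ given by averages fill a convex set with interior points.}\tag{3.1}$$

If real weights are assigned to the variables of a nonzero polynomial, its *initial form* is the sum of its terms of least weight $w$. It is obtained by multiplying each variable by $\varepsilon$ raised to its weight, dividing by $\varepsilon^w$, and letting $\varepsilon\to0$. In our uses below it therefore inherits convexity, concavity and nonnegativity, on the whole orthant.

The linear map in the next theorem is needed for Section 5.

**Theorem 3.2.** Assume (i)–(iii). Let $\Lambda$ be a linear map on $R^n$, and put

$$\rho(\varepsilon)=\inf\{|\Lambda x|\mid x\in X,\ \varphi(x)\le v+\varepsilon\},\qquad i=\min(\dim E_X,\ \dim Y-\dim E_Y).$$

Then $1+\rho(\varepsilon)\asymp\varepsilon^{-\alpha}$ as $\varepsilon\to0$, for some $\alpha\in\mathcal E_i(p,q)$.

*Proof.* The function $\rho$ is semialgebraic. If it is bounded, take $\alpha=0$. Otherwise $\rho(\varepsilon)\sim c\varepsilon^{-\alpha}$ with $\alpha>0$ rational.

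*Step 1: the two curves.* Put $P=X\cap\operatorname{aff}X_0$. By Lemma 2.4, $K$ is convex–concave on $P\times\tilde Y$, and $\varphi(x)=\sup_{\tilde Y}K(x,\cdot)$ for $x\in P$. Choose a semialgebraic curve $x(\varepsilon)\in P$ with

$$\varphi(x(\varepsilon))\le v+\varepsilon,\qquad|\Lambda x(\varepsilon)|\le2\rho(\varepsilon).\tag{3.2}$$

On the polyhedron $P_\varepsilon=\{x\in P\mid|\Lambda x|\le\rho(\varepsilon)/2\}$ we have $\varphi>v+\varepsilon$. For small $\varepsilon$ this polyhedron contains $\bar x$. By Lemma 2.3 there is a semialgebraic curve $y(\varepsilon)\in\tilde Y$ with

$$K(x,y(\varepsilon))\ge v+\varepsilon/2\qquad\text{for all }x\in P_\varepsilon.\tag{3.3}$$

Taking $x=\bar x$ shows, by Lemma 2.2, that $y(\varepsilon)$ is bounded. Its limit $y_0$ satisfies $K(x,y_0)\ge v$ on $P$.

Apply Lemma 3.1 to both curves:

$$x(\varepsilon)=x_0+\sum_rt_r(\varepsilon)d_r,\qquad y(\varepsilon)=y_0+\sum_su_s(\varepsilon)d'_s .$$

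Let $\mu_r$ and $\nu_s$ be the orders of $t_r$ and $u_s$. All $\nu_s$ are positive. Call $r$ *large* if $\mu_r<0$, and then put $A_r=-\mu_r$. We add an index $0$, with the conventions $t_0=1$ and $A_0=\mu_0=0$. Since the orders are distinct,

$$\alpha=\max\{A_r\mid r\text{ large},\ \Lambda d_r\ne0\}.\tag{3.4}$$

There are at most $\dim\tilde Y$ indices $s$. Since $K(x(\varepsilon),\bar y)\le v+\varepsilon$, Lemma 2.2 shows that $x(\varepsilon)$ is bounded modulo $E_X$. Hence $d_r\in E_X$ for every large $r$, and there are at most $\dim E_X$ large indices.

Define

$$\Phi(t,u)=K\Big(x_0+\sum t_rd_r,\ y_0+\sum u_sd'_s\Big)-v .$$

This polynomial satisfies (ii). On the region given by Lemma 3.1 it is convex in $t$ and concave in $u$, and $\Phi(t,0)\ge0$ there. By (3.2) and convexity,

$$\Phi(\bar t(\varepsilon),u)\le2\varepsilon\tag{3.5}$$

for every average $\bar t$ of $t(\varepsilon)$ and every $u$ in the region.

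*Step 2: every gain is offset by a loss.* Give $t_r$ the weight $\mu_r$. First,

$$\text{every monomial of }\Phi(t,0)\text{ has weight at least }1.\tag{3.6}$$

Otherwise the initial form of $\Phi(t,0)$ would be nonnegative on the orthant and, by (3.5) and (3.1), nonpositive on an open part of it. This is impossible for a nonzero polynomial.

For each $s$, let $\Pi_s$ be the set of pairs $(r,a)$ such that $t_r^au_s$ has a positive coefficient in $\Phi$. Here either $r$ is large and $1\le a\le p$, or $(r,a)=(0,1)$. Suppose that $\Pi_s\ne\emptyset$, and let $G=\max_{\Pi_s}aA_r\ge0$.

Set all the $u$-variables except $u_s$ equal to zero, and give $u_s$ a weight $\nu$ with $0<\nu<1+G$. The least weight $w$ of the resulting polynomial satisfies $w\le\nu-G<1$. For all but finitely many $\nu$ its initial form is $u_s^bB(t)$, with a single exponent $b$. By (3.6), $b\ge1$.

Putting $u_s=\varepsilon^\nu$ in (3.5) and using (3.1), we find that $B\le0$ on an open subset of the orthant. So $B$ is negative somewhere in the orthant. Since $B$ is convex there, $B(t)\ge B(0)+t'\nabla B(0)$. Hence the affine part of $B$ has a negative coefficient. In other words, some monomial $t_{r'}u_s^b$, possibly with $r'=0$, has a negative coefficient in $\Phi$ and satisfies

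$$\mu_{r'}+b\nu\le\nu-G .$$

Let $\nu$ increase to $1+G$. One such monomial serves for a sequence of values of $\nu$. Denote it by $t_{r(s)}u_s^{b_s}$. In the limit, $-\mu_{r(s)}\ge b_s(1+G)-1\ge0$. Thus $r(s)$ is large or zero, and

$$A_{r(s)}\ \ge\ b_s(aA_r+1)-1\qquad\text{for all }(r,a)\in\Pi_s.\tag{3.7}$$

The right side is at least $A_r$. If $A_{r(s)}=A_r$, then $r(s)=r$ and $a=b_s=1$, so one monomial would have both signs. Therefore

$$A_{r(s)}>A_r\qquad\text{for all }(r,a)\in\Pi_s.\tag{3.8}$$

In particular $r(s)$ is large, and $b_s\le q$ by (ii).

*Step 3: the least solution of (3.7).* For $\delta\ge0$ put $A_0^\delta=0$. For large $r'$, taken in increasing order of $A_{r'}$, put

$$A^\delta_{r'}=\delta+\max\Big(\{0\}\cup\{\,b_s(aA_r^\delta+1)-1\mid r(s)=r',\ (r,a)\in\Pi_s\,\}\Big).$$

By (3.8) this is a valid recursion, and $A^\delta$ is continuous in $\delta$. By (3.7), $A^0_r\le A_r$.

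Each $A^0_r$ is obtained from $0$ by a chain of the operations in (1.2). By (3.8), the steps of the chain end at distinct large indices $r(s)$, so they also use distinct indices $s$. The counts in Step 1 now give $A^0_r\in\mathcal E_i(p,q)$.

It remains to show that $\alpha$ is one of the numbers $A_r^0$. Suppose that it is not. By (3.4), $A^0_r<\alpha$ for every large $r$ with $\Lambda d_r\ne0$. Consider the following strict inequalities for a vector $A'$ indexed by the large $r$, with $A_0'=0$:

$$A'_r>0;\qquad A'_r<\alpha\ \text{ if }\Lambda d_r\ne0;\qquad A'_{r(s)}>b_s(aA'_r+1)-1\ \text{ for }(r,a)\in\Pi_s.\tag{3.9}$$

They hold for $A'=A^\delta$ when $\delta>0$ is small, so they define a nonempty open set.

*Step 4: the replies $y(\varepsilon)$ are defeated.* Let $\Psi$ be obtained from $\Phi$ by setting $t_r=0$ whenever $\mu_r>0$. Give each large $t_r$ the weight $-A'_r$, and each $u_s$ the weight $\nu_s$. Choose $A'$ in the open set (3.9) so that monomials of $\Psi$ with different exponents of $t$ have different weights. This excludes only finitely many hyperplanes.

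For small $\varepsilon$, the point $x_0+\sum_{r\text{ large}}\varepsilon^{-A'_r}d_r$ belongs to $P_{\theta\varepsilon}$ for all $\theta\in[1,2]$. By (3.3) and concavity,

$$\Psi\big((\varepsilon^{-A'_r})_r,\ \bar u(\varepsilon)\big)\ge\varepsilon/2$$

for every average $\bar u$ of $u(\varepsilon)$. Hence $\Psi\ne0$, and its least weight $w$ is at most $1$. Its initial form is $T(t)B(u)$, where $T$ is a monomial. By (3.1), $B\ge0$ on an open subset of the orthant, so $B$ is positive somewhere in the orthant.

The initial form is convex in $t$, so $T$ is convex on the orthant. A monomial involving two or more variables vanishes on the coordinate axes and is positive inside the orthant, so it is not convex. Thus $T=t_r^a$, with $r$ large or zero.

The initial form is also concave in $u$, so the affine part of $B$ has a positive coefficient. By (3.6), $B$ has no constant term. Therefore some $t_r^au_s$ with $(r,a)\in\Pi_s$ has the least weight,

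$$w=\nu_s-aA'_r\le1 .$$

But the monomial $t_{r(s)}u_s^{b_s}$ also occurs in $\Psi$, and by (3.9) its weight is

$$b_s\nu_s-A'_{r(s)}\ <\ b_s(w-1)+1\ \le\ w .$$

This contradicts the minimality of $w$. q.e.d.

The converse uses a two-player version of the chains of inequalities that serve as extremal examples for error bounds, as in [2] and [15].

**Theorem 3.3.** For $1\le l\le k$ let $a_l,b_l$ be positive integers. Put $\alpha_0=0$ and $\alpha_l=b_l(a_l\alpha_{l-1}+1)-1$. With $x_0=1$, the polynomial

$$K(x,y)=\sum_{l=1}^k\big(x_{l-1}^{a_l}\,y_l-x_l\,y_l^{b_l}\big)\tag{3.10}$$

is convex–concave on $R^k_+\times R^k_+$, and $v=\psi(0)=0$. The least norm of an $x$ with $\varphi(x)\le\varepsilon$ is $\asymp\varepsilon^{-\alpha_k}$. This remains true if $y$ is confined to $[0,1]^k$.

*Proof.* Convexity, concavity and $\psi(0)=0$ are clear. Take $x_l=\varepsilon^{-\alpha_l}$ and write $y_l=\varepsilon^{a_l\alpha_{l-1}+1}z_l$. The $l$-th term of (3.10) becomes $\varepsilon(z_l-z_l^{b_l})\le\varepsilon$. So $\varphi(x)\le k\varepsilon$ and $|x|=\varepsilon^{-\alpha_k}$.

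Conversely, suppose that $K(x,y)\le\varepsilon$ for all $y\in[0,1]^k$. Assume inductively that $x_{l-1}\ge c\varepsilon^{-\alpha_{l-1}}$ with $c>0$. Take $y_l=2\varepsilon/x_{l-1}^{a_l}$, which is at most $1$ for small $\varepsilon$, and set the other coordinates of $y$ equal to zero. Then

$$x_l\ge\varepsilon\,y_l^{-b_l}=2^{-b_l}\varepsilon^{1-b_l}x_{l-1}^{a_lb_l}\ge c'\varepsilon^{-\alpha_l}.$$

q.e.d.

*Proof of Theorem 1.1.* Lemma 2.3 gives the common value. Apply Theorem 3.2 with $\Lambda$ the identity. Since $\varphi$ is lower semicontinuous, $\min_{|x|\le R}\varphi\le v+\varepsilon$ holds exactly when $\rho(\varepsilon)\le R$. This gives the first relation in (1.3), including the case $\alpha=0$.

Interchanging the players gives the second relation, with $j=\min(\dim E_Y,\ \dim X-\dim E_X)$. The definitions of $i$ and $j$ show that $i+j\le\dim X\le n$ and $i+j\le\dim Y\le m$.

For the converse, let $K_1$ be a kernel (3.10) of length $i$ that realizes $\alpha$, with $a_l\le p$ and $b_l\le q$. Let $K_2$ be one of length $j$ that realizes $\beta$, with $a_l\le q$ and $b_l\le p$. On disjoint groups of variables put

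$$K=K_1(x^{(1)},y^{(1)})-K_2(y^{(2)},x^{(2)}),$$

and let $K$ be independent of the remaining variables. The second summand contributes a nonnegative term to $\varphi$, which vanishes at $x^{(2)}=0$. So the first exponent of $K$ is $\alpha$. In the same way the second is $\beta$. q.e.d.

## 4. APPLICATION TO PROGRAMMING PROBLEMS

### 4.1 The symmetric programs

Let $K$ satisfy (i) on the orthants. If $(x,y)$ is feasible for II, concavity gives $\varphi(x)\le K-y'\partial K/\partial y$. Conversely, if $x\in X_0$, Lemma 2.2 provides a maximizer $y$ of $K(x,\cdot)$. By the first-order conditions, $(x,y)$ is feasible for II with objective value $\varphi(x)$. Program I is related to $\psi$ in the same way. So if both programs are feasible, (1.3) describes II with the added constraint $|x|\le R$ and I with the added constraint $|y|\le S$.

If the constraint set of I has an interior point, then $\operatorname{aff}Y_0=R^m$. By Lemma 2.4, $\varphi$ is then invariant under $E_X$. Its sublevel sets in $\tilde X$ are compact, since $\varphi\ge K(\cdot,\bar y)$, so $\alpha=0$. For polynomials, the assumption of [14] thus places us in the case $\alpha=\beta=0$, where a saddle point solves both programs.

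If $K$ has total degree at most $D\ge2$, we may take $p=q=D-1$. With $k=\min(n,m)$, the largest possible exponent is

$$\max\mathcal E_k(D-1,D-1)=\frac{(D-1)^{2k}-1}{D}.$$

For $D=2$ this is zero, in agreement with [3]. For $D\ge3$ it gives

$$|V(R,R)-v|=O\big(R^{-D/((D-1)^{2k}-1)}\big),$$

and Theorem 3.3 shows that this order is attained. For cubic kernels the possible exponents of either program are as follows.

| $k$ | exponents |
|---|---|
| 1 | 0, 1 |
| 2 | 0, 1, 2, 3, 5 |
| 3 | 0, 1, 2, 3, 4, 5, 6, 7, 9, 10, 11, 13, 21 |

The two programs share the $k$ available steps. For example, if $k=1$ and both programs are feasible, at least one has a solution, whatever the degree.

### 4.2 Convex programming

Let $f,g_1,\dots,g_m$ be polynomials convex on a polyhedron $X\subset R^n$, with $\deg g_l\le p$. Put

$$v(\delta)=\inf\{f(x)\mid x\in X,\ g_l(x)\le\delta\text{ for all }l\},$$

and suppose that $v(0)$ is finite.

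**Theorem 4.1.** Either a Lagrange multiplier exists and $v(0)-v(\delta)=O(\delta)$, or

$$v(0)-v(\delta)\asymp\delta^{1/N}\qquad(\delta\downarrow0),$$

where $N\ge2$ is a product of at most $\min(n,m)$ integers, each at most $p$. Every such $N$ occurs.

*Proof.* Take $K=f+y'g$ on $X\times R^m_+$, so that $q=1$. Lemma 2.3 shows that (iii) holds, and that

$$v(0)-v(\delta)=\inf_{y\ge0}\Big[v(0)-\psi(y)+\delta\sum y_l\Big].$$

By (1.2), the numbers $\beta+1$ with $\beta\in\mathcal E_j(1,p)$ are the products of at most $j$ integers not exceeding $p$. If $\beta=0$, a maximizer of $\psi$ is a multiplier, and the infimum is $O(\delta)$. Otherwise, by (1.3), the infimum is comparable to $\inf_{S\ge1}(S^{-1/\beta}+\delta S)\asymp\delta^{1/(\beta+1)}$.

For the converse, take (3.10) with all $a_l=1$, interchange the players and change the sign. The result is the Lagrangian of such a program. q.e.d.

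The degree of $f$ plays no part, and the feasible set may be unbounded. With quadratic constraints, $N$ is a power of two.

## 5. CONSTRAINED GAMES

We now take strategy sets of the kind considered in Section 4 of [14], without requiring interior points:

$$X'=\{x\ge0\mid g(x)\le0\},\qquad Y'=\{y\ge0\mid h(y)\le0\}.$$

Here $g$ and $h$ are vectors of polynomials convex on the orthants, with $k_1$ and $k_2$ components. Let $K$ satisfy (i) and (ii) on the orthants, and enlarge $p$ and $q$ so that $\deg g\le p$ and $\deg h\le q$. Define $\varphi$ and $\psi$ using $X'$ and $Y'$.

**Theorem 5.1.** Suppose that $\varphi$ is finite somewhere on $X'$ and $\psi$ is finite somewhere on $Y'$. Then $\inf\varphi=\sup\psi$, and (1.3) holds on $X'$ and $Y'$ with $\alpha\in\mathcal E_i(p,q)$ and $\beta\in\mathcal E_j(q,p)$, for some $i,j$ with $i+j\le\min(n+k_2,\ m+k_1)$.

*Proof.* The kernel

$$L(x,\lambda;y,\xi)=K(x,y)+\xi'g(x)-\lambda'h(y)$$

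satisfies (i) and (ii) on the orthants of $(x,\lambda)$ and $(y,\xi)$. Let $\varphi_L$ be its supremum over $(y,\xi)$. This is infinite unless $x\in X'$. For $x\in X'$, Lemma 2.3 applies to the game in $\lambda$ and $y$, because $Y'\ne\emptyset$. It gives $\inf_\lambda\varphi_L(x,\lambda)=\varphi(x)$. The same holds for the other player. So $L$ satisfies (iii), and its value equals both $\inf\varphi$ and $\sup\psi$.

The projection of $\{\varphi_L\le v+\varepsilon\}$ on the $x$-space lies between $\{\varphi\le v+\varepsilon/2\}$ and $\{\varphi\le v+\varepsilon\}$. Apply Theorem 3.2 to $L$ with $\Lambda(x,\lambda)=x$, and likewise for the other player. Then conclude as in the proof of Theorem 1.1. q.e.d.

We do not claim that every pair allowed by Theorem 5.1 occurs.

## 6. LIMITS OF THE RESULTS

Simple examples show what the integrality depends on. In each of them $X=R_+$.

* **Concavity.** For $K=y^2-xy^3$ on $Y=[0,1]$, we have $\varphi(x)=4/(27x^2)$ for large $x$, so $\alpha=1/2$.
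* **Polynomial data.** The kernel $K=y-x|y|^{5/2}$ on $Y=R_+$ is convex–concave and twice continuously differentiable, but $\alpha=3/2$.
* **The strategy sets.** The set $Y=\{y\ge0\mid y_1^3\le y_2^2\}$ is convex, although its defining polynomial is not. The kernel $K=y_1-xy_2$ has $\alpha=1/2$ on it.

If neither program is feasible, the values of the bounded games need not have a limit: $K=y-x$ gives $V(R,S)=S-R$. If exactly one is feasible, Lemma 2.3 shows that the common value is infinite. We have not determined the possible rates of divergence in that case.

## REFERENCES

[1] Belousov, E. G. and D. Klatte, "A Frank–Wolfe Type Theorem for Convex Polynomial Programs." *Computational Optimization and Applications*, Vol. 22 (2002), pp. 37–48.

[2] Borwein, J. M., G. Li and L. Yao, "Analysis of the Convergence Rate for the Cyclic Projection Algorithm Applied to Basic Semialgebraic Convex Sets." *SIAM Journal on Optimization*, Vol. 24 (2014), pp. 498–527.

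[3] Cottle, R. W., "Symmetric Dual Quadratic Programs." *Quarterly of Applied Mathematics*, Vol. 21 (1963), pp. 237–243.

[4] Dantzig, G. B., E. Eisenberg and R. W. Cottle, "Symmetric Dual Nonlinear Programs." *Pacific Journal of Mathematics*, Vol. 15 (1965), pp. 809–812.

[5] Bochnak, J., M. Coste and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[6] McNeal, J. D., "Convex Domains of Finite Type." *Journal of Functional Analysis*, Vol. 108 (1992), pp. 361–373.

[7] Rockafellar, R. T., *Convex Analysis*. Princeton University Press, 1970.

[8] Rockafellar, R. T., "Ordinary Convex Programs without a Duality Gap." *Journal of Optimization Theory and Applications*, Vol. 7 (1971), pp. 143–148.

[9] Schulz, H., "Convex Hypersurfaces of Finite Type and the Asymptotics of Their Fourier Transforms." *Indiana University Mathematics Journal*, Vol. 40 (1991), pp. 1267–1275.

[10] Sion, M., "On General Minimax Theorems." *Pacific Journal of Mathematics*, Vol. 8 (1958), pp. 171–176.

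[11] Stoer, J., "Duality in Nonlinear Programming and the Minimax Theorem." *Numerische Mathematik*, Vol. 5 (1963), pp. 371–379.

[12] van den Dries, L., *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[13] Wang, T. and J.-S. Pang, "Global Error Bounds for Convex Quadratic Inequality Systems." *Optimization*, Vol. 31 (1994), pp. 1–12.

[14] Whinston, A., "Conjugate Functions and Symmetric Duality." Cowles Foundation Discussion Paper No. 162, 1963.

[15] "Error Bound for Convex Inequality Systems via Error-Bound Residual Functions." arXiv:2612.36997, 2026.
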